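\documentclass{article}

\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[small]{titlesec}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Outer approximation for parabolic optimal control problems with switching constraints:\\ A short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\renewcommand{\abstractname}{}
\begin{abstract}
We consider the convexification of a parabolic control problem whose controls are binary switches subject to combinatorial constraints. Buchheim, Gr\"utering and Meyer devised an outer approximation algorithm for this problem and showed that its iterates converge strongly in $L^2$ to the minimizer. We give a short proof of their theorem. It bounds the error in the objective directly, by comparing each cutting plane with one valid inequality built from the gradient at the minimizer. No accumulation points are needed, and neither is a description of the convex hull by finite-dimensional projections. The proof also shows that the time partitions need not be nested, and it yields an error estimate.

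\medskip\noindent
\textbf{Keywords.} PDE-constrained optimization, switching constraints, cutting planes
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is the convergence of a cutting plane method for the convex relaxation of the following control problem:
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\,\|y-y_{\mathrm d}\|_{L^2(Q)}^2+\tfrac\alpha2\,\|u-\tfrac12\|_{L^2(0,T;\R^n)}^2\\
\text{s.t.}\quad & \partial_t y-\Delta y=\textstyle\sum_{j=1}^n u_j(t)\,\psi_j(x)\quad\text{in } Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0\ \text{ in }\Omega,\\
& u\in D.
\end{aligned}
\right.
\end{equation}
The data are a time horizon $T>0$, a bounded Lipschitz domain $\Omega\subset\R^d$, a parameter $\alpha>0$, and $\psi_j\in H^{-1}(\Omega)$, $y_0\in L^2(\Omega)$, $y_{\mathrm d}\in L^2(Q)$. The admissible switching patterns form a nonempty set $D$ of measurable functions $(0,T)\to\{0,1\}^n$, for example those with at most a given number of jumps.

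Buchheim, Gr\"utering and Meyer \cite{partI} relax \eqref{eq:P} by passing to the closed convex hull of $D$, which they describe by linear inequalities in local averages of the control. In \cite{partII}, they solve the relaxation by adding one most violated inequality at a time. This method supplies the dual bounds for the branch-and-bound scheme in \cite{partIII}; see also the thesis \cite{Gru24}. Cutting plane methods for convex programs go back to \cite{CG59,Kel60}. A general theory of their strong convergence for uniformly convex objectives is given in \cite{Com00}, and a related method for controls of bounded variation is studied in \cite{MS25}.

The main result of \cite{partII}, Theorem~3.2 there, states that the iterates converge strongly to the solution $\bar u$ of the relaxation. We know of no proof other than the original one, which runs as follows. A weakly-$*$ convergent subsequence is extracted, and its strong convergence is deduced from the convergence of norms. Inequalities on a fixed partition of $(0,T)$ are then lifted to all finer partitions, in order to show that the limit satisfies them. The convex hull theorem \cite[Thm.~3.5]{partI}, whose proof is a second weak compactness argument, now implies that the limit is feasible. Finally, the limit is identified with $\bar u$, and convergence is extended to the whole sequence.

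We avoid the question of feasibility altogether. The error in the objective is at most the violation of a \emph{single} valid inequality, namely the first-order optimality condition at $\bar u$. Once the gradient in this condition is replaced by a step function, it gives one of the candidates from which the algorithm selects its cut. Its violation is therefore controlled by the length of the next step, which tends to zero. Besides elementary inequalities, this requires only the projection theorem in Hilbert space and the density of continuous functions in $L^1$.

Two ingredients are borrowed. The decay of the step lengths under uniform convexity is a standard device for outer approximations; cf.\ \cite{Com00}. The comparison of the chosen cut with a rescaled valid inequality, and the use of quasi-uniformity to bound its violation, are adapted from \cite[(3.5), (3.6)]{partII}. Both are proved below. Our contribution is to apply them to the gradient at $\bar u$, within a single iteration, so that the other stages of the original proof can be dropped.

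The note is organized as follows. Section~\ref{sec:pre} introduces the relaxation and the notation. Section~\ref{sec:oa} contains the algorithm, the convergence theorem and its proof. In Section~\ref{sec:perf}, we derive an error estimate as a by-product.

\section{Preliminaries}\label{sec:pre}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2:=L^2(0,T;\R^n)$, and we set $\|u\|_1:=\sum_j\|u_j\|_{L^1(0,T)}$ and $\|u\|_\infty:=\max_j\|u_j\|_{L^\infty(0,T)}$. Note that $\|u\|_1\le\sqrt{nT}\,\|u\|$.

The state equation in \eqref{eq:P} defines a continuous affine map $S\colon L^2\to L^2(Q)$, $u\mapsto y$; see \cite[Chap.~3]{Tro10}. For a fixed $p\in[1,\infty)$, the relaxed problem is
\begin{equation}\tag{PC}\label{eq:PC}
\min\ f(u):=J(Su,u)\quad\text{s.t.}\quad u\in K:=\overline{\conv D}^{\,L^p(0,T;\R^n)}.
\end{equation}
For functions with values in $[0,1]^n$, convergence in $L^p$ is equivalent to convergence in $L^2$, so $K$ is also the closed convex hull of $D$ in $L^2$.

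Up to an additive constant, $f$ is half the squared distance from a fixed element of $L^2$ in the equivalent Hilbert norm $w\mapsto(\|Sw-S0\|_{L^2(Q)}^2+\alpha\|w\|^2)^{1/2}$. By the projection theorem, $f$ has a unique minimizer $u_F$ on every nonempty closed convex set $F\subset L^2$, and
\begin{equation}\label{eq:vi}
(f'(u_F),v-u_F)\ge0\qquad\forall\,v\in F.
\end{equation}
Expanding the quadratic function $f$ around $u_F$, we conclude that
\begin{equation}\label{eq:growth}
\tfrac\alpha2\,\|v-u_F\|^2\le f(v)-f(u_F)\qquad\forall\,v\in F.
\end{equation}
In particular, \eqref{eq:PC} has a unique minimizer, which we call $\bar u$.

A \emph{partition} is a family of disjoint nonempty open intervals $I_1,\dots,I_N\subset(0,T)$ whose closures cover $[0,T]$. With $\lambda$ denoting the Lebesgue measure, its averaging operator is
\[
\Pi\colon L^2\to\R^{nN},\qquad
\Pi u:=\Big(\tfrac1{\lambda(I_i)}\int_{I_i}u_j\dd t\Big)_{i,j}.
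\]
The normalized valid inequalities for the set $C_{D,\Pi}:=\conv\Pi(D)$ are collected in
\[
H_{D,\Pi}:=\big\{(a,b)\in[-1,1]^{nN}\times\R:\ a^\top\Pi v\le b\ \ \forall\,v\in D\big\}.
\]

\section{Outer approximation algorithm}\label{sec:oa}

We first restate the method of \cite[Alg.~1]{partII}.

\begin{algorithm}[H]
\caption{Outer approximation for \eqref{eq:PC}}\label{alg:oa}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Compute the minimizer $u^k$ of $f$ on
\[
F_k:=\big\{u\in L^2:\ u\in[0,1]^n\text{ a.e.},\ \ a_m^\top\Pi_m u\le b_m\text{ for }1\le m\le k\big\}.
\]
\STATE If $u^k\in K$, stop.
\STATE Select a partition $I_1^{k+1},\dots,I^{k+1}_{N_{k+1}}$ whose averaging operator $\Pi_{k+1}$ satisfies $\Pi_{k+1}u^k\notin C_{D,\Pi_{k+1}}$.
\STATE\label{it:cut} Let $(a_{k+1},b_{k+1})$ maximize $a^\top\Pi_{k+1}u^k-b$ over $(a,b)\in H_{D,\Pi_{k+1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

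Each $F_k$ is closed and convex and contains $D$. Hence $u^k$ is well defined, and
\begin{equation}\label{eq:incl}
K\subset F_{k+1}\subset F_k.
\end{equation}
If the algorithm stops, then $u^k=\bar u$. For an infinite run, let $h_k$ and $\tau_k$ be the largest and the smallest length of an interval in the $k$-th partition.

\begin{assumption}\label{ass:mesh}
We have $h_k\to0$, and $h_k/\tau_k\le\kappa$ for some constant $\kappa$ and all $k$.
\end{assumption}

The following statement contains \cite[Thm.~3.2]{partII}. There it is assumed in addition that the partitions are nested and that $D$ is bounded in $BV$ and closed in $L^p$.

\begin{theorem}\label{thm:main}
For every infinite run of Algorithm~\ref{alg:oa} that satisfies Assumption~\ref{ass:mesh}, the iterates $u^k$ converge strongly in $L^2(0,T;\R^n)$ to the unique minimizer $\bar u$ of \eqref{eq:PC}.
\end{theorem}

\begin{proof}
Put $e_k:=f(\bar u)-f(u^k)$. By \eqref{eq:incl}, both $\bar u$ and $u^{k+1}$ lie in $F_k$, so \eqref{eq:growth} gives
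\begin{equation}\label{eq:steps}
\tfrac\alpha2\,\|\bar u-u^k\|^2\le e_k
\qquad\text{and}\qquad
\tfrac\alpha2\,\|u^{k+1}-u^k\|^2\le e_k-e_{k+1}.
\end{equation}
Thus $e_k$ decreases to a limit $e_\infty\ge0$, we have $\|u^{k+1}-u^k\|\to0$, and it suffices to show that $e_\infty=0$.

Fix $k$, and let $I_i$, $\Pi$, $h$, $\tau$ refer to the $(k+1)$-st partition. Let $L>0$, and let $\varphi\colon(0,T)\to[-L,L]^n$ be constant on each $I_i$. With $g:=-f'(\bar u)$, every $v\in D$ satisfies
\begin{equation}\label{eq:gap}
e_k\le(g,u^k-\bar u)\le(g,u^k-v)\le\|g-\varphi\|_1+(\varphi,u^k-v),
\end{equation}
where we used, in turn, the convexity of $f$, inequality \eqref{eq:vi} for $F=K$, and $\|u^k-v\|_\infty\le1$.

The vector $a:=\frac1{Lh}\big(\int_{I_i}\varphi_j\dd t\big)_{i,j}$ has entries in $[-1,1]$, and $(\varphi,u)=Lh\,a^\top\Pi u$ for all $u\in L^2$. With $b:=\sup_{v\in D}a^\top\Pi v$, the pair $(a,b)$ belongs to $H_{D,\Pi}$. Therefore
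\begin{align*}
\inf_{v\in D}\,(\varphi,u^k-v)
&=Lh\,\big(a^\top\Pi u^k-b\big)\\
&\le Lh\,\big(a_{k+1}^\top\Pi u^k-b_{k+1}\big) &&\text{by Step~\ref{it:cut},}\\
&\le Lh\;a_{k+1}^\top\Pi(u^k-u^{k+1}) &&\text{as }u^{k+1}\in F_{k+1},\\
&\le L\,\tfrac h\tau\,\|u^k-u^{k+1}\|_1 &&\text{as }|(a_{k+1})_{i,j}|\le1,\ \lambda(I_i)\ge\tau.
\end{align*}
Together with \eqref{eq:gap}, this proves
\begin{equation}\label{eq:key}
e_k\le\|g-\varphi\|_1+\kappa L\,\|u^k-u^{k+1}\|_1.
\end{equation}

Now take any $\gamma\in C([0,T];\R^n)$ and $L>\|\gamma\|_\infty$. For each $k$, apply \eqref{eq:key} to the step function that agrees with $\gamma$ at the midpoints of the intervals $I_i^{k+1}$. Since $h_k\to0$, these step functions converge to $\gamma$ in $L^\infty$, and we obtain $e_\infty\le\|g-\gamma\|_1$. Continuous functions are dense in $L^1$, so $e_\infty=0$.
\end{proof}

\begin{remark}
According to \cite[Rem.~3.3]{partII}, the bound on $h_k/\tau_k$ can be relaxed to
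\[
\sum_{i=1}^{N_k}h_k^{\,r}\,\lambda(I_i^k)^{1-r}\le C\quad\text{for all }k,
\]
with some $r>1$. The proof above covers this variant too. The sum is the $r$-th power of the $L^r$-norm of the function that equals $h_k/\lambda(I_i^k)$ on $I_i^k$. By H\"older's inequality, \eqref{eq:key} thus holds with the last term replaced by $C^{1/r}L\sum_j\|u_j^k-u_j^{k+1}\|_{L^{r'}(0,T)}$, where $r'=r/(r-1)$. This term still tends to zero, because $u^k-u^{k+1}$ is bounded in $L^\infty$ and tends to zero in $L^2$.
\end{remark}

\section{Performance of the algorithm}\label{sec:perf}

Since \eqref{eq:key} holds in every iteration, it also bounds the speed of convergence. We use a recursion familiar from the analysis of conditional gradient and bundle methods; cf.\ \cite{DR16}. As before, $g=-f'(\bar u)$ and $e_k=f(\bar u)-f(u^k)$.

\begin{proposition}\label{prop:rate}
In the situation of Theorem~\ref{thm:main}, let $g\in BV(0,T;\R^n)$, and write $|g|_{BV}:=\sum_j|g_j|_{BV(0,T)}$. Then, for all $0\le\ell<k$,
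\[
\tfrac\alpha2\,\|u^k-\bar u\|^2\le e_k\le|g|_{BV}\max_{\ell<m\le k}h_m+\frac{c}{k-\ell},
\qquad c:=\frac{2nT\kappa^2\|g\|_\infty^2}{\alpha}.
\]
\end{proposition}

\begin{proof}
The first inequality is part of \eqref{eq:steps}. If $g=0$, then $e_k=0$ by \eqref{eq:gap}, so let $g\ne0$. Put $\varepsilon:=|g|_{BV}\max_{\ell<m\le k}h_m$ and $d_m:=e_m-\varepsilon$. We may assume $d_k>0$, so that $d_\ell\ge\dots\ge d_k>0$.

For $\ell\le m<k$, let $\varphi$ equal the mean value of $g$ on each $I_i^{m+1}$. Then $\|\varphi\|_\infty\le\|g\|_\infty$ and $\|g-\varphi\|_1\le h_{m+1}|g|_{BV}\le\varepsilon$. From \eqref{eq:key} and \eqref{eq:steps} we get $d_m^2\le c\,(d_m-d_{m+1})$, and hence
\[
\frac1{d_{m+1}}-\frac1{d_m}\ge\frac{d_m-d_{m+1}}{d_m^2}\ge\frac1c.
\]
Summing over $m$ yields $d_k\le c/(k-\ell)$.
\end{proof}

For instance, if $h_k=O(1/k)$, the choice $\ell=\lfloor k/2\rfloor$ gives $e_k=O(1/k)$ and $\|u^k-\bar u\|=O(k^{-1/2})$.

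\begin{remark}
The hypothesis on $g$ holds if $D$ is bounded in $BV(0,T;\R^n)$ and all $\psi_j$ belong to $L^2(\Omega)$, as in the experiments of \cite{partII}. Indeed, $\bar u$ then has bounded variation, because the total variation is convex and lower semi-continuous on $L^1$. Moreover,
\[
g_j(t)=-\int_\Omega\psi_j\,z(t)\dd x-\alpha\big(\bar u_j(t)-\tfrac12\big),
\]
where the adjoint state $z$ solves $-\partial_tz-\Delta z=S\bar u-y_{\mathrm d}\in L^2(Q)$ with zero boundary and terminal values. The standard energy estimate gives $\partial_tz\in L^2(Q)$, so the integral defines a function in $H^1(0,T)\subset BV(0,T)$.
\end{remark}

\end{document}
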